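# Using interval dynamics to find the limits of causal abstraction in bandit problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for causally abstracted bandits, including that of AT-UCB, see the reward map $\tau$ only through two error measures. We show that how far they can be improved depends on the dynamics of $\tau$ under iteration, although the bandit problem applies $\tau$ only once. Consider $k$ arms, horizon $n$, and an exact abstraction with reward discrepancy at most $s$ that is free to sample. For continuous $\tau$, the coefficient of $\sqrt{kn}$ in the minimax regret vanishes as $s\to0$ if and only if $\tau$ has zero topological entropy. Over $L$-Lipschitz maps with entropy at most $h$, the worst minimax regret is

$$\Theta\left(\sqrt{kn\cdot\min\Big\{1,\ h+\frac{\log L}{\log(1/s)}\Big\}}\right)$$

for all $L\ge2$ and $n\ge k/s^2$. For $h=0$, one explicit trapezoid map attains this rate at every $s$. For non-injective Lipschitz maps with finitely many periods, the coefficient is instead $\Theta(s)$.

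## 1 Introduction

A cheap simulator helps with an expensive decision only to the extent that its outputs can be translated back. Suppose a detailed model gives each epidemic policy a random score $Y$, and a coarse model reproduces the distribution of a known summary $\tau(Y)$. Suppose also that $Y$ and $\tau(Y)$ have nearly the same distribution under every policy. Policies that are clearly poor in the coarse model can then be discarded. Does the coarse model also help to choose among the rest, and which property of $\tau$ decides this?

We answer these questions for the causally abstracted multi-armed bandits (CAMABs) studied by Dyer et al. (2025). Their algorithm, AT-UCB, discards arms whose abstract mean is more than $2(s+e)$ below the best, where $s$ is the reward discrepancy (RD) and $e$ is the interventional consistency (IC) error. It then runs UCB with no further help from the abstraction.

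Our starting point is that a small RD makes every reward law *nearly invariant* under $\tau$. We prove: (i) a characterization of the minimax regret for each continuous $\tau$, with a dichotomy at zero entropy; (ii) matching bounds in terms of the entropy, the Lipschitz constant and the RD; and (iii) a much faster rate for maps with finitely many periods. The main tools are two transport inequalities for interval maps.

**Related Work** CAMABs were introduced by Zennaro et al. (2024). Like AT-UCB, multi-fidelity bandits (Kandasamy et al., 2016) and bandits with biased offline data (Cheung and Lyu, 2024) use bounds on differences of means. We show that abstract means alone cannot give our rates. Bandits with control variates or surrogate rewards (Verma and Hanawal, 2021; Ji et al., 2025; Verma et al., 2026) have guarantees in terms of a correlation with the reward. We borrow their estimator. However, the RD constrains only marginal laws, and our question is when that constraint forces a good control variate to exist. Appendix A discusses the dynamical background.

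## 2 Background

As in Zennaro et al. (2024), rewards lie in $[0,1]$. We write $\tau P$ for the law of $\tau(Y)$ when $Y\sim P$, and $W_2$ for the 2-Wasserstein distance. Logarithms without a base are natural.

**Definition 1 (CAMAB).** Fix $k\ge2$ base arms, $k'$ abstract arms, a map $\omega$ from the former to the latter, and a continuous map $\tau:[0,1]\to[0,1]$. A CAMAB with RD at most $s$ and IC error at most $e$ consists of base reward laws $P_a$ and abstract reward laws $P'_{a'}$ with

$$W_2(P_a,\tau P_a)\le s,\qquad W_2(\tau P_a,P'_{\omega(a)})\le e\qquad\text{for all }a.$$

Every such family is realized by two structural causal models of the form $X\to Y$, so we work directly with the laws. The learner knows $\tau,\omega,s,e$ and $n$. It draws $n'$ abstract samples at a known cost $C$ each, and then plays $n$ rounds in the base model.

**Definition 2 (Minimax regret).** Let $\mu_a$ be the mean of $P_a$ and $\Delta_a=\max_b\mu_b-\mu_a$. The regret is $\mathbb E[n'C+\sum_{t\le n}\Delta_{a^{(t)}}]$. We write $\mathcal R_n^*(\tau,s)$ for its minimax value when $e=C=0$, and set

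$$\Gamma(\tau,s)=\limsup_{n\to\infty}\mathcal R^*_n(\tau,s)/\sqrt{kn}.$$

The case $e=C=0$ is the most favourable one, so our lower bounds hold for all $e,C\ge0$. Our algorithm also covers positive $e$ and $C$.

**Definition 3 (Residual variance).** Let $\mathcal P(\tau,s)=\{P:W_2(P,\tau P)\le s\}$, and define

$$v_\tau(P)=\mathbb E_P\operatorname{Var}(Y\mid\tau(Y)),\qquad V(\tau,s)=\sup_{P\in\mathcal P(\tau,s)}v_\tau(P).$$

**Definition 4 (Periods and entropy).** Write $\tau^j$ for the $j$th iterate. A *period* of $\tau$ is the least period of one of its periodic points. The *topological entropy* $h(\tau)$ is the exponential growth rate in $T$ of the largest number of $\varepsilon$-separated orbit segments of length $T$, in the limit $\varepsilon\to0$.

## 3 Methods and theory

We first show that, under a nearly invariant law, a map of low entropy can be approximately undone by applying it more times.

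**Proposition 1.** *Let $\tau$ be $L$-Lipschitz with $L\ge2$, and let $P$ be any law on $[0,1]$.*

*(a) If $N\ge2$ is a power of two and $h(\tau)<\frac{\log2}{2N}$, then*
$$\mathbb E_P|Y-\tau^N(Y)|\le 2/N+L^{64N}\,W_2(P,\tau P).$$

*(b) If every period of $\tau$ divides $q$, then*
$$\mathbb E_P(Y-\tau^{2q}(Y))^2\le L^{128q}\,W_2(P,\tau P)^2.$$

With $g=\tau^{N-1}$, the variable $g(\tau(Y))$ therefore tracks $Y$, and its mean can be estimated in the abstract model. Only the small residual has to be learned in the base model.

> **Algorithm 1: Abstract residual UCB (AR-UCB)**
>
> **Input:** a map $g:[0,1]\to[0,1]$; a variance bound $v>0$; horizons $n\ge k$ and $n'$, a positive multiple of $k'$.
>
> 1. Sample each abstract arm $a'$ exactly $n'/k'$ times. Let $\hat m_{a'}$ be the average of $g$ over its samples.
> 2. Set $A=\sqrt{vn/k}+2\log(n/k)$.
> 3. Record each reward $Y$ from base arm $a$ as $Z=Y-g(\tau(Y))+\hat m_{\omega(a)}$.
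> 4. In each round, pull an arm with the largest index. After $T$ pulls, arm $a$ has index $U_a(T)=(Z_{a,1}+\dots+Z_{a,T}+A)/T$, with $U_a(0)=\infty$.

### 3.1 Regret analysis

All proofs are in Appendices B and C.

**Proposition 2.** *Suppose $g$ is $\Lambda$-Lipschitz and $\mathbb E_P(Y-g(\tau(Y)))^2\le v$ on $\mathcal P(\tau,s)$. Then the regret of AR-UCB is at most*

$$4\sqrt{vkn}+4k\log(n/k)+11k+2\Lambda en+n'C+n\sqrt{2k'\log(2k')/n'}.$$

With the best $g$, the leading term is optimal up to an absolute constant for every reward map.

**Proposition 3.** *Let $\tau$ be continuous.*

*(a) For every $s>0$,*
$$\tfrac1{16}\sqrt{V(\tau,s)}\le\Gamma(\tau,s)\le4\sqrt{V(\tau,s)}.$$

*(b) We have $\lim_{s\downarrow0}\Gamma(\tau,s)=0$ if and only if $h(\tau)=0$, that is, if and only if every period of $\tau$ is a power of two.*

For example, if $\tau$ has an orbit of period three, then at long horizons the abstraction improves on the usual $\sqrt{kn}$ rate by at most a constant factor, however small $s>0$ is. Our main result makes the dichotomy quantitative.

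**Proposition 4.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $L\ge2$, $h\ge0$, $0<s<1$ and $n\ge k/s^2$, and put*
$$\rho=\min\Big\{1,\ h+\frac{\log L}{\log(1/s)}\Big\}.$$
*Then, for every $\omega$,*
$$c_1\sqrt{\rho kn}\ \le\sup_{\operatorname{Lip}(\tau)\le L,\ h(\tau)\le h}\mathcal R_n^*(\tau,s)\ \le\ c_2\sqrt{\rho kn}.$$
*Both bounds remain valid for positive $e$ and $C$, provided that*
$$e\le s^{1/70}\sqrt{\rho k/n}\qquad\text{and}\qquad Ck'\log(2k')\le(\rho k)^{3/2}/\sqrt n.$$

The condition $n\ge k/s^2$ marks the range left open by thresholding. Committing to the best abstract arm guarantees regret $2sn$, which improves on $\sqrt{kn}$ only at shorter horizons.

At zero entropy, the slow logarithmic rate requires infinitely many periods.

**Proposition 5.** *Let $\tau$ be $L$-Lipschitz with $L\ge2$, let all its periods divide $q$, and suppose $\tau(x)=\tau(x')$. Then, for $0<s\le1$,*
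$$\tfrac1{32}|x-x'|\,s\le\Gamma(\tau,s)\le4L^{64q}\,s.$$

## 4 Examples

For $h=0$, the lower bound in Proposition 4 is attained for all $s$, $k$ and $n\ge k/s^2$ by

$$\tau_\infty(y)=\min\{Ly,\ L(1-y),\ \lambda_L\},\qquad \lambda_L=\frac L2\Big(1-\prod_{j\ge0}\frac{L^{2^j}-1}{L^{2^j}+1}\Big).$$

Here $\lambda_2=0.8249\ldots$. The following maps give three different rates at the same RD and IC error.

| Reward map | Periods | $\Gamma(\tau,s)$ as $s\to0$ |
|---|---|---|
| $3.2\,y(1-y)$ | $1,2$ | $\Theta(s)$ |
| $\min\{2y,2-2y,\lambda_2\}$ | all powers of two | $\Theta\big(1/\sqrt{\log(1/s)}\big)$ |
| $\min\{2y,2-2y\}$ | all | $\Theta(1)$ |

When the abstract means lie within $2(s+e)$ of one another, the guarantee of AT-UCB is no better than that of UCB, for any of these maps. A better use of the abstract means would not recover the first two rates.

**Proposition 6.** *Suppose $\omega$ is injective and $\tau$ has two fixed points and an orbit of period two. There is $c_\tau>0$ such that the following holds for every $s>0$ and all large $n$. A learner who is given the exact abstract means, but no abstract samples, has worst-case regret at least $c_\tau\sqrt{kn}$, even when $e=0$.*

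## 5 Conclusion

The IC and RD errors do not determine the value of a causal abstraction. With finitely many periods, a Lipschitz reward map reduces the minimax regret in proportion to the RD. With zero entropy, the guaranteed gain is only a factor of order $\sqrt{\log(1/s)}$. With positive entropy, the gain at long horizons is bounded. Appendix D states what remains open.

## References

- Ll. Alsedà, J. Llibre, M. Misiurewicz. *Combinatorial Dynamics and Entropy in Dimension One*. World Scientific, 2000.
- J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- L. Block, E. Coven. Maps of the interval with every point chain recurrent. *Proc. AMS*, 1986.
- J. Bobok, J. Činč, P. Oprocha, S. Troubetzkoy. Generic continuous Lebesgue measure-preserving interval maps are nowhere monotone but invertible a.e. arXiv:2405.09917, 2024.
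- W. C. Cheung, L. Lyu. Leveraging (biased) information: multi-armed bandits with offline data. ICML, 2024.
- W. A. Coppel. The solution of equations by iteration. *Proc. Cambridge Philos. Soc.*, 1955.
- D. Donoho, R. Liu. Geometrizing rates of convergence, III. *Ann. Statist.*, 1991.
- J. Dyer, N. Bishop, A. Calinescu, M. Wooldridge, F. M. Zennaro. Using causal abstractions to accelerate decision-making in complex bandit problems. arXiv:2509.04296, 2025.
- W. Ji, Y. Pan, R. Zhu, L. Lei. Multi-armed bandits with machine learning-generated surrogate rewards. arXiv:2506.16658, 2025.
- K. Kandasamy, G. Dasarathy, J. Schneider, B. Póczos. The multi-fidelity multi-armed bandit. NeurIPS, 2016.
- T.-Y. Li, M. Misiurewicz, G. Pianigiani, J. Yorke. No division implies chaos. *Trans. AMS*, 1982.
- G. Liao, S. Wang. Continuity properties of folding entropy. arXiv:1901.04612, 2019.
- S. Ruette. *Chaos on the Interval*. AMS, 2017.
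- D. Simchi-Levi, Z. Zheng, F. Zhu. A simple and optimal policy design with safety against heavy-tailed risk for stochastic bandits. arXiv:2206.02969, 2022.
- J. Smítal. Chaotic functions with zero topological entropy. *Trans. AMS*, 1986.
- A. Verma, M. K. Hanawal. Stochastic multi-armed bandits with control variates. NeurIPS, 2021.
- A. Verma, M. K. Hanawal, A. Rajkumar. Stochastic multi-armed bandits with limited control variates. arXiv:2603.02100, 2026.
- P. Walters. *An Introduction to Ergodic Theory*. Springer, 1982.
- F. M. Zennaro et al. Causally abstracted multi-armed bandits. UAI, 2024.

## A Further literature review

**MABs.** The bonus $A/T$ has the shape used by Simchi-Levi et al. (2022), and its analysis follows the decomposition used for MOSS (Audibert and Bubeck, 2009). Lemma 4 is the usual argument of Auer et al. (2002). Choosing an estimator by convex duality is in the spirit of Donoho and Liu (1991).

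**Interval dynamics.** The dyadic structure of exact recurrence at zero entropy is classical (Smítal, 1986). Lemma 3 is a quantitative analogue, for approximate cycles, of the no-division theorem of Li et al. (1982). Lemma 2 adapts the trapping argument of Block and Coven (1986). Truncated tent maps and the square-root construction in Appendix C are standard (Alsedà et al., 2000). To our knowledge, Proposition 1 and the connection with regret are new.

**Invertibility.** The functional $v_\tau$ is a variance analogue of Ruelle's folding entropy (see Liao and Wang, 2019). A map of positive entropy can be invertible almost everywhere for a fully supported invariant law (Bobok et al., 2024), so the hard law in Proposition 3(b) has to be constructed.

## B Further mathematical results and proofs

We use the following classical facts about a continuous interval map $f$. See Ruette (2017) for (F1) and (F2), Walters (1982) for (F3), and Coppel (1955) for (F4).

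- **(F1)** We have $h(f^q)=qh(f)$. If $f$ maps each of two nondegenerate closed intervals with disjoint interiors over their union, then $h(f)\ge\log2$. If $h(f)>0$, some iterate of $f$ does this for two disjoint intervals (Misiurewicz).
- **(F2)** Entropy is lower semicontinuous in the uniform norm. It is zero exactly when every period is a power of two. By Sharkovsky's theorem, this holds whenever there are finitely many periods.
- **(F3)** The entropy $h(f)$ is the supremum of the entropies of the invariant laws. Under an invariant law of zero entropy, $Y$ is almost surely a function of $f(Y)$.
- **(F4)** If 2 is not a period of $f$, then $f(c)>c$ implies $f^2(c)>c$.

### B.1 Approximate cycles

A *$\kappa$-cycle* of $G:[0,1]\to[0,1]$ is a periodic sequence $(x_t)_{t\in\mathbb Z}$ with $|G(x_t)-x_{t+1}|\le\kappa$. Throughout, $\kappa>0$ and $\Lambda\ge2$. Each lemma has a mirror image under $y\mapsto1-y$.

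The first lemma says that approximate horseshoes must be small.

**Lemma 1.** *Let $G$ be $\Lambda$-Lipschitz with $h(G)<\frac12\log2$. Suppose $a\le c\le z$, $\max\{G(a),G(z)\}\le a+\kappa$ and $G(c)\ge z-\kappa$. Then $z-a\le\Lambda^4\kappa$.*

*Proof.* Suppose not. Both $c-a$ and $z-c$ are at least $(z-a-2\kappa)/\Lambda>(\Lambda^2+\Lambda+1)\kappa$. By continuity there are $u\in(a,c)$ and $v\in(c,z)$ with $G(u)=G(v)=c$, and $w\in(u,c]$ with $G(w)=z-\kappa$.

Both $u-a$ and $z-v$ are at least $(c-a-\kappa)/\Lambda\ge(\Lambda+1)\kappa$. Hence
$$G^2(u)=G^2(v)\ge z-\kappa\ge v,\qquad G^2(w)\le a+(\Lambda+1)\kappa\le u.$$
So $G^2$ maps both $[u,w]$ and $[w,v]$ over $[u,v]$, contradicting (F1). ∎

Next, an approximate cycle cannot take a large step to the right and later return across an approximate fixed point.

**Lemma 2.** *Let $G$ be as in Lemma 1, and let $x$ be a term of a $\kappa$-cycle $(x_t)$. If some $a\in[\min_tx_t,\,x]$ has $G(a)\le a+\kappa$, then $G(x)-x\le\Lambda^6\kappa$.*

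*Proof.* Assume $G(x)-x>2\kappa$. Let $b$ be the largest point of $[a,x]$ with $G(b)\le b+2\kappa$. Then $a<b<x$, $G(b)=b+2\kappa$, and $G\ge b+2\kappa$ on $[b,x]$.

After visiting $x$, the cycle reaches a point below $b$. So there is a least $z\ge b$ with $G(z)\le b+\kappa$, and $z>x$. We have $G\ge b+\kappa$ on $[b,z]$. If also $G\le z-\kappa$ there, the cycle could never leave $[b,z]$. Hence $G(c)>z-\kappa$ for some $c\in[b,z]$.

Lemma 1 with tolerance $2\kappa$ gives $z-b\le2\Lambda^4\kappa$. Therefore $G(x)-x\le2\kappa+(\Lambda-1)(x-b)\le\Lambda^6\kappa$. ∎

The key lemma has constants that do not depend on the length of the cycle.

**Lemma 3.** *Let $f$ be $\Lambda$-Lipschitz with $h(f)<\frac14\log2$, and let $(y_t)$ be a $\kappa$-cycle of $f$. Then at least one of the following holds:*

*(i) $|f^2(y_t)-y_t|\le\Lambda^{50}\kappa$ for all $t$;*

*(ii) some point strictly separates the even-indexed terms from the odd-indexed terms, and 2 is a period of $f$.*

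*Proof.* Put $G=f^2$, $\kappa_1=\Lambda^2\kappa$ and $\eta=\Lambda^{20}\kappa$. The map $G$ is $\Lambda^2$-Lipschitz, and each parity class is a $\kappa_1$-cycle of $G$. Let $\alpha$ and $\beta$ be the least and greatest terms. Shift indices so that $y_0=\alpha$, and let $E$ be the set of even-indexed terms.

*Case 1: $|G(\alpha)-\alpha|\le\eta$.* Lemma 2 gives $G(x)-x\le\Lambda^{12}\eta$ on $E$. Let $b=\max E$, and let $b^-$ precede it in the even subsequence. Then $0\le b-b^-\le\Lambda^{13}\eta$, so
$$G(b)\ge b-\kappa_1-\Lambda^{15}\eta\ge b-\Lambda^{16}\eta.$$
The mirror image of Lemma 2 now gives $x-G(x)\le\Lambda^{28}\eta$ on $E$. For odd $t$, comparing $y_t$ with $f(y_{t-1})$ gives
$$|G(y_t)-y_t|\le(\Lambda^2+1)\kappa+\Lambda|G(y_{t-1})-y_{t-1}|\le\Lambda^{30}\eta.$$
Thus (i) holds. By symmetry, it also holds if $|G(\beta)-\beta|\le\eta$.

*Case 2: both $|G(\alpha)-\alpha|$ and $|G(\beta)-\beta|$ exceed $\eta$.* We have $|G(\alpha)-\alpha|\le(\Lambda+1)|f(\alpha)-\alpha|$. Since $\alpha$ is the least term, it follows that
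$$G(\alpha)-\alpha>\Lambda^{20}\kappa,\qquad f(\alpha)-\alpha>\Lambda^{18}\kappa.$$
Put $c=y_{-2}$ and $d=y_{-1}$. From $G(\alpha)-\alpha\le\Lambda^2(c-\alpha)+\kappa_1$ and $f(\alpha)-\alpha\le\Lambda(d-\alpha)+\kappa$, we obtain
$$c-G(c)\ge\Lambda^{16}\kappa,\qquad d-f(d)\ge\Lambda^{15}\kappa.\tag{1}$$
Symmetrically, $f(\beta)<\beta$, and a term $u$ immediately preceding $\beta$ has $f(u)-u\ge\Lambda^{15}\kappa$.

Let $p$ be any fixed point of $f$ in $(\alpha,\beta)$; at least one exists. Lemma 2 and its mirror image force $u<p<d$. Since $d-f(d)\le(\Lambda+1)(d-p)$, we have $d-p\ge\Lambda^{13}\kappa$. We claim that $c<p$.

- If $p\le c\le d$, Lemma 1 for $f$ and the triple $(p,c,d)$ gives $d-p\le\Lambda^4\kappa$, a contradiction.
- If $c>d$, note that $f(p)=p>u$ and $f(d)\le u+\kappa$. So some $w\in[p,d]$ has $|f(w)-u|\le\kappa$, and then $G(w)\ge\beta-\kappa_1\ge c-\kappa_1$. Lemma 1 for $G$ and $(p,w,c)$ gives $c-p\le\Lambda^{10}\kappa$, again a contradiction.

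If $p\le\max E$, the mirror image of Lemma 2 would give $c-G(c)\le\Lambda^{14}\kappa$, contradicting (1). So $E$ lies strictly below $p$. By symmetry, the parity class of $\beta$ lies strictly above $p$, and it must be the odd class.

Finally, $G(y)-y$ changes sign on $(\alpha,c)$. A zero there is not fixed by $f$, because every fixed point in $(\alpha,\beta)$ exceeds $c$. Hence (ii) holds. ∎

### B.2 The transport inequalities

*Proof of Proposition 1(a).* Put $r(y)=|\tau^N(y)-y|$. This function is $(L^N+1)$-Lipschitz.

*Step 1: the average of $r$ over any $\delta$-cycle $(y_t)$ of $\tau$ is at most $1/N+L^{28N}\delta$.*

We have $|\tau^i(y_t)-y_{t+i}|\le L^i\delta$. So for $q\in\{1,2,4,\dots,N/2\}$, each residue class modulo $q$ is an $L^q\delta$-cycle of $\tau^q$. Lemma 3 applies to it with $\Lambda=L^q$.

Suppose (ii) holds for every such $q$ and every class. By induction, the $N$ classes modulo $N$ have disjoint convex hulls, whose lengths sum to at most 1. The average of $|y_{t+N}-y_t|$ is then at most $1/N$, and the claim follows.

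Otherwise, (i) gives $|\tau^{2q}(y_t)-y_t|\le L^{51q}\delta$ on some class modulo some $q$. Since $2q$ divides $N$, telescoping gives $r(y_t)\le L^{N+51q}\delta$ on that class. For $0\le i<q$,
$$r(y_{t+i})\le L^ir(y_t)+(L^N+1)L^i\delta\le L^{28N}\delta.$$
This covers every term, which proves the claim.

*Step 2: from cycles to laws.* Partition $[0,1]$ into $M=\lceil L^{31N}\rceil$ equal cells, and let $[y]$ be the midpoint of the cell containing $y$. Put $\delta=L^2/M$ and $\bar r=1/N+L^{28N}\delta$. Draw an edge $x\to x'$ between midpoints whenever $|\tau(x)-x'|\le\delta$.

Let $\phi(x)$ be the supremum of $\sum_{i<j}(r(x_i)-\bar r)$ over walks $x=x_0\to\dots\to x_j$ with $j\ge0$. By Step 1, deleting a closed subwalk cannot decrease this sum. Hence $0\le\phi\le M$. Along each edge,
$$r(x)-\bar r\le\phi(x)-\phi(x').$$
For a non-edge, this inequality fails by at most $M+1$.

Write $W=W_2(P,\tau P)$. Choose $Y,Y'$, each with law $P$, such that $\mathbb E|\tau(Y)-Y'|\le W$. If $|\tau(Y)-Y'|\le1/M$, then $[Y]\to[Y']$ is an edge. By Markov's inequality, this fails with probability at most $MW$. The terms in $\phi$ cancel in expectation, so
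$$\mathbb E\,r(Y)\le\bar r+(M+1)MW+L^N/M\le2/N+L^{64N}W.\qquad∎$$

*Proof of Proposition 1(b).* Put $f=\tau^q$, $G=f^2$, $\Lambda=L^q$, $K=\Lambda^2$ and $B=\Lambda^{56}$. Both $f$ and $G$ have 1 as their only period, and so have zero entropy.

*Step 1: trapping intervals.* Fix $\kappa>0$ and a point $a$ with $G(a)-a>B\kappa$. Let $z$ be the least point above $a$ with $G(z)=a+\kappa$, or $z=\infty$ if there is none. We claim that
$$G([a,z]\cap[0,1])\subseteq[a+\kappa,z-\kappa].\tag{2}$$
Only the upper bound for finite $z$ needs proof. Note that $z-a\ge(B-1)\kappa/K$. If the bound fails, continuity gives $c\in[a,z]$ with $G(c)=z-\kappa$. Then $z-c\ge(z-a-2\kappa)/K>\kappa$, so $G(c)>c$. By (F4),
$$c<G^2(c)=G(z-\kappa)\le a+(K+1)\kappa.$$
Hence $|G(a)-z|\le K^3\kappa$, and $a,f(a),z,f(z)$ repeat to form a $\Lambda^6\kappa$-cycle of $f$. Alternative (ii) of Lemma 3 is impossible, so $G(a)-a\le B\kappa$. This contradiction proves (2).

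*Step 2: mass that enters must leave.* Choose $Y,Y'$, each with law $P$, such that $J=|G(Y)-Y'|$ has $\mathbb EJ^2=W_2(GP,P)^2$. Let $\Sigma$ be the segment between $G(Y)$ and $Y'$, and put $\epsilon=\kappa/(2K)$. By (2), if $Y\in[a-\epsilon,z]$ then $G(Y)\in[a+\kappa/2,z-\kappa/2]$. Therefore

$$\begin{aligned}\mathbb P(a-\epsilon\le Y<a)&=\mathbb P(Y\in[a-\epsilon,z])-\mathbb P(Y'\in[a,z])\\&\le\mathbb P\big(Y\in[a-\epsilon,z],\ Y'\notin[a,z]\big)\\&\le\mathbb P\big(J\ge\kappa/2,\text{ and }a\in\Sigma\text{ or }a+\kappa\in G(\Sigma)\big).\end{aligned}$$

The last line holds because $\Sigma$ must contain $a$ or $z$, and $G(z)=a+\kappa$.

Integrate over $\{a:G(a)-a>B\kappa\}$. This set contains $(y,y+\epsilon]$ whenever $G(y)-y>(B+1)\kappa$. Also, $\Sigma$ and $G(\Sigma)$ have total length at most $(K+1)J$. We obtain
$$\frac{\kappa}{2K}\,\mathbb P\big(G(Y)-Y>(B+1)\kappa\big)\le(K+1)\,\mathbb E[J\mathbf 1\{J\ge\kappa/2\}].$$
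Integrating over $\kappa>0$ and adding the mirror-image bound gives
$$\mathbb E(G(Y)-Y)^2\le16K(K+1)(B+1)^2\,\mathbb EJ^2\le\Lambda^{124}\,\mathbb EJ^2.$$
Finally, $W_2(P,GP)\le\sum_{i<2q}L^i\,W_2(P,\tau P)\le\Lambda^2W_2(P,\tau P)$. ∎

### B.3 The regret bounds

*Proof of Proposition 2.* Condition on the abstract samples. The variables $Z_{a,i}$ are i.i.d. in $i$, with mean $\nu_a\in[-1,2]$, variance at most $v$, and $|Z_{a,i}-\nu_a|\le2$. Let arm $*$ maximize $\nu_a$, and put
$$\gamma_a=\nu_*-\nu_a\le3,\qquad D=\sup_{T\ge1}(\nu_*-U_*(T))_+\le2.$$

For $x>0$ and $\lambda=\min\{x/v,1/2\}$, we have $\mathbb E\exp(\lambda(\nu_*-Z_{*,1}))\le1+\lambda^2v\le\exp(\lambda x)$. Ville's maximal inequality gives $\mathbb P(D>x)\le\exp(-\lambda A)$. Thus
$$\mathbb ED\le v/A+2\exp(-A/2)\le\sqrt{vk/n}+2k/n.$$

For $\gamma_a>0$, let $\sigma_a$ be the first $T$ with $\sum_{i\le T}(\nu_a+\gamma_a/2-Z_{a,i})>A$. The increments have mean $\gamma_a/2$ and are at most $7/2$. Wald's identity gives $\gamma_a\mathbb E\sigma_a\le2A+7$.

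If $\gamma_a>2D$, then $U_a(\sigma_a)<\nu_*-D$, so arm $a$ is pulled at most $\sigma_a$ times. Hence
$$\mathbb E\sum_t\gamma_{a^{(t)}}\le2n\,\mathbb ED+k(2A+7)\le4\sqrt{vkn}+4k\log(n/k)+11k.$$

Finally, $\Delta_a\le\gamma_a+2\max_b|\nu_b-\mu_b|$. The IC constraint and the subgaussian maximal inequality give
$$\mathbb E\max_b|\nu_b-\mu_b|\le\Lambda e+\sqrt{k'\log(2k')/(2n')}.$$
Adding the cost $n'C$ completes the proof. ∎

Our lower bounds use perturbations that the abstract model cannot see.

**Lemma 4.** *Let $P$ and $Q=(1+\theta\varphi)P$ be laws in $\mathcal P(\tau,s)$ with $\tau P=\tau Q$. Suppose $|\theta\varphi|\le\frac12$, $\theta^2\mathbb E_P\varphi^2\le k/(8n)$, and the mean of $Q$ exceeds that of $P$ by $\Delta$. Then $\mathcal R_n^*(\tau,s)\ge n\Delta/4$.*

*Proof.* In instance $0$, every base arm has law $P$. In instance $a$, arm $a$ has law $Q$ instead. In all instances every abstract arm has law $\tau P$. So $e=0$, and abstract samples are only a source of randomness.

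Since $-\log(1+x)\le-x+x^2$ for $|x|\le\frac12$, we have $\mathrm{KL}(P\|Q)\le k/(8n)$. Let $T_a$ count the pulls of arm $a$. The chain rule and Pinsker's inequality give
$$\mathbb E_aT_a\le\mathbb E_0T_a+n\sqrt{k\,\mathbb E_0T_a/(16n)}.$$
The average over $a$ is at most $n/k+n/4\le3n/4$. So some instance has regret at least $n\Delta/4$. ∎

*Proof of Proposition 3(a).* Write $V=V(\tau,s)$. The set $\mathcal P(\tau,s)$ is weakly compact, and it is convex because $W_2^2$ is jointly convex. By density,
$$v_\tau(P)=\inf_g\mathbb E_P(Y-g(\tau(Y)))^2,$$
where $g$ ranges over Lipschitz self-maps of $[0,1]$. So $v_\tau$ is concave and upper semicontinuous, and $V$ is attained.

The objective is convex in $g$, affine in $P$, and continuous in each. By Sion's minimax theorem, for every $v>V$ a single Lipschitz $g$ satisfies the hypothesis of Proposition 2. Letting $n'\to\infty$ and $v\downarrow V$ proves the upper bound.

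For the lower bound, assume $V>0$ and $n\ge k\max\{5s^{-4},1/V\}$. Let $P$ be the equal mixture of a maximizer and the point mass at a fixed point of $\tau$. Then $W_2(P,\tau P)\le s/\sqrt2$ and $w:=v_\tau(P)\ge V/2$. Set
$$\varphi(Y)=Y-\mathbb E_P[Y\mid\tau(Y)],\qquad\theta=\sqrt{k/(8nw)}\le\tfrac12,\qquad Q=(1+\theta\varphi)P.$$
Then $\tau Q=\tau P$, and
$$W_2(P,Q)^2\le\mathrm{TV}(P,Q)\le\theta\sqrt w/2\le s^2/\sqrt{160}.$$
Since $2^{-1/2}+160^{-1/4}<1$, we have $Q\in\mathcal P(\tau,s)$. Lemma 4 with $\Delta=\theta w$ gives $\mathcal R^*_n\ge\sqrt{Vkn}/16$. ∎

*Proof of Proposition 3(b).* Compactness and upper semicontinuity give $V(\tau,s)\downarrow V(\tau,0)$ as $s\downarrow0$. If $h(\tau)=0$, then $V(\tau,0)=0$ by (F3).

Suppose $h(\tau)>0$. By (F1), some iterate $f=\tau^q$ maps each of two closed intervals $J_0,J_1$, at distance $\gamma>0$, over their union. Define Borel right inverses $\psi_i(y)=\min\{x\in J_i:f(x)=y\}$. Fix $X_0\in J_0$ and put $X_j=\psi_{\xi_j}(X_{j-1})$, where the $\xi_j$ are independent fair bits.

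Let $T$ be independent and uniform on $\{1,\dots,M\}$, and let $\pi_M$ be the law of $X_T$. The bit $\xi_T$ is independent of $f(X_T)=X_{T-1}$, so $v_f(\pi_M)\ge\gamma^2/4$. Also $\mathrm{TV}(\pi_M,f\pi_M)\le1/M$. A weak limit point $\pi$ is therefore $f$-invariant, with $v_f(\pi)\ge\gamma^2/4$.

The law $P=q^{-1}\sum_{i<q}\tau^i\pi$ is $\tau$-invariant. If $v_\tau(P)=0$, then $Y=g(\tau(Y))$ $P$-almost surely for some Borel $g$. By invariance, $Y=g^q(f(Y))$ $P$-almost surely, and hence $\pi$-almost surely. This contradicts $v_f(\pi)>0$. Thus $V(\tau,0)>0$, and part (a) finishes the proof. ∎

*Proof of the upper bound in Proposition 4.* If $\rho>1/140$, take $g=0$ and $v=1$. Otherwise, let $N\ge2$ be the largest power of two with $N\rho\le1/70$. Then $h(\tau)<\frac{\log2}{2N}$ and $s\le L^{-70N}$. Since $|Y-\tau^N(Y)|\le1$, Proposition 1(a) permits $g=\tau^{N-1}$ and $v=3/N$. In both cases,
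$$v\le420\rho,\qquad\operatorname{Lip}(g)\le s^{-1/70}.$$

Apply Proposition 2. The condition $n/k\ge s^{-2}$ gives $\rho\ge1/(1+\log(n/k))$, so $k(1+\log(n/k))=O(\sqrt{\rho kn})$. For $C=0$, let $n'\to\infty$. For $C>0$, take
$$n'=k'\big\lceil(n/(Ck'))^{2/3}\log^{1/3}(2k')\big\rceil.$$
The last two terms in Proposition 2 then total at most $Ck'+3(Ck'\log(2k'))^{1/3}n^{2/3}$. Under the stated conditions, this sum and the term in $e$ are $O(\sqrt{\rho kn})$. ∎

*Proof of Proposition 5.* Proposition 1(b) gives $V(\tau,s)\le L^{128q}s^2$. For a fixed point $p$, the law $(1-s^2)\delta_p+\frac{s^2}2(\delta_x+\delta_{x'})$ lies in $\mathcal P(\tau,s)$. By concavity, its residual variance is at least $s^2(x-x')^2/4$. Now apply Proposition 3(a). ∎

## C Further details of the examples

### C.1 The extremal maps

Translate the reward interval to $[-\frac12,\frac12]$. Define
$$L_j=L^{2^j},\qquad\ell_0=\tfrac12,\qquad\ell_{j+1}=\ell_j\frac{L_j-1}{L_j+1},\qquad I_j=[-\ell_j,\ell_j].$$
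The limit $\ell_\infty$ is smallest at $L=2$, where it equals $0.0875\ldots>1/12$.

Let $G$ be an even continuous self-map of $I_{j+1}$ with $G(\pm\ell_{j+1})=-\ell_{j+1}$. Define

$$S_jG(x)=\begin{cases}\ell_{j+1}+(G(x)+\ell_{j+1})/L_j,&|x|\le\ell_{j+1},\\ \ell_{j+1}-L_j(|x|-\ell_{j+1}),&\ell_{j+1}\le|x|\le\ell_j.\end{cases}$$

The interval $J=[\ell_{j+1},\ell_{j+1}(1+2/L_j)]$ lies in $I_j$. So $H=S_jG$ is an even continuous self-map of $I_j$, and $H(\pm\ell_j)=-\ell_j$. It maps $I_{j+1}$ into $J$ and maps $J$ affinely onto $I_{j+1}$, with
$$H^2=-G\quad\text{on }I_{j+1}.\tag{3}$$

Points to the right of $J$ are mapped to the left of $I_{j+1}$. Points there, other than $-\ell_j$, move right until they enter $I_{j+1}$. Every invariant law is therefore carried by $I_{j+1}\cup J\cup\{-\ell_j\}$.

On $I_{j+1}$, the map $H^2$ is conjugate to $G$ by reflection. Its restriction to $J$ is conjugate to its restriction to $I_{j+1}$ through $H|_J$. By (F1) and (F3), $h(S_jG)=h(G)/2$.

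For $m\ge0$, let $N=2^m$. Let $T_m(x)=\ell_m-2|x|$ be the full tent map on $I_m$, which has entropy $\log2$. Put $\tau_m=S_0\cdots S_{m-1}T_m$. Using $L_0\cdots L_{j-1}=L^{2^j-1}$, we obtain three properties.

1. The map $\tau_m$ is even, with slope $-L$ on $[\ell_m,\frac12]$ and slope $-2L^{1-N}$ on $[0,\ell_m]$. It is $L$-Lipschitz, and $h(\tau_m)=(\log2)/N$.
2. By (3) and evenness, $\tau_m^N=(-1)^mT_m$ on $I_m$. So $\tau_m^N$ preserves the uniform law $U$ on $I_m$.
3. Each $S_j$ divides uniform distances by $L_j$. So $\tau_m$ converges to a map $\tau_\infty$, with $\|\tau_m-\tau_\infty\|_\infty\le L^{1-N}$.

The slopes show that $\tau_\infty$ is the translated trapezoid of Section 4. By (F2), $h(\tau_\infty)=0$.

### C.2 The hard instances

*Proof of the lower bound in Proposition 4.* Let $N_1$ be the least power of two with $L^{1-N_1}\le s/2$. Then
$$N_1\le4+2\log_L(1/s)\le4/s^2.$$
Let $N_2\ge1$ be the least power of two with $(\log2)/N_2\le h$, or $\infty$ if $h=0$. Put $N=2^m=\min\{N_1,N_2\}$, so that $1/N\ge\rho/12$.

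Take $\tau=\tau_\infty$ if $N=N_1$, and $\tau=\tau_m$ otherwise. In both cases $\tau$ is even and $L$-Lipschitz, with $h(\tau)\le h$ and $\|\tau-\tau_m\|_\infty\le s/2$. Define
$$P=\frac1N\sum_{i<N}\tau_m^iU,\qquad Q=P+\frac\theta N\operatorname{sgn}(\cdot)\,U,\qquad\theta=\sqrt{\frac{kN}{16n}}\le\frac12.$$

The law $P$ is $\tau_m$-invariant, so $W_2(P,\tau P)\le s/2$. Since $\tau$ is even, $\tau Q=\tau P$. The quantile functions of $U$ and $(1+\theta\operatorname{sgn})U$ differ by at most $\theta\ell_m$. Therefore
$$W_2(P,Q)\le\theta\ell_m/\sqrt N\le\tfrac18\sqrt{k/n}\le s/2,$$
and both laws lie in $\mathcal P(\tau,s)$.

Since $P\ge U/N$, we can write $Q=(1+\theta\varphi)P$ with $|\varphi|\le1$ and $\mathbb E_P\varphi^2\le\mathbb E_P|\varphi|=1/N$. The means differ by $\theta\ell_m/(2N)\ge\theta/(24N)$. Lemma 4 gives
$$\mathcal R_n^*(\tau,s)\ge\frac1{384}\sqrt{\frac{kn}N}\ge\frac{\sqrt{\rho kn}}{1400}.\qquad∎$$

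*Proof of Proposition 6.* Let $P$ be uniform on the two fixed points and the two points of period two. This law is invariant. Let $\varphi$ be the least-squares residual of $Y$ on $(1,\tau(Y))$ under $P$. It is nonzero, because an affine relation that holds at both fixed points is the identity, which fails on the orbit of period two. Scale $\varphi$ so that $\max|\varphi|=1$.

Put $\theta=\sqrt{k/(8n)}$ and $Q=(1+\theta\varphi)P$. For large $n$, we have $\theta\le\frac12$ and
$$W_2(Q,\tau Q)^2\le\mathrm{TV}(Q,\tau Q)\le\theta\le s^2.$$
Use the base instances of Lemma 4, and give abstract arm $\omega(a)$ the law $\tau P_a$. Give any remaining abstract arms the law $\tau P$. Since $\varphi$ is orthogonal to $\tau(Y)$, the abstract means are the same in all instances. The proof of Lemma 4 therefore applies to this learner and gives regret at least $n\theta\,\mathbb E_P[Y\varphi]/4=c_\tau\sqrt{kn}$. ∎

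## D Limitations

Our bounds are minimax rather than instance-dependent, and the constants are not optimized. They concern bounded rewards and a known continuous map acting on the reward. The slower rates require a non-monotone map. For nondecreasing $\tau$ the coupling $(Y,\tau(Y))$ is optimal, so $V(\tau,s)\le s^2$ is immediate.

The terms in $e$ and $C$ in Proposition 2 are not claimed to be optimal when they dominate. For an individual map, we prove the lower bound only for $n\ge k\max\{5s^{-4},1/V\}$. Finally, among zero-entropy Lipschitz maps with infinitely many periods, we determine the slowest possible decay of $V(\tau,s)$, but not which intermediate rates occur.
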